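# Cheap Edits Leave Traces: The Write Cost of Fact Editing in Hebbian MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear MLP with $\Theta(F\log F)$ weights can store $F$ facts. Garcia et al. (2026), who proved this, edit such a memory by swapping in a new one. We ask how many weights must change when one fact changes and all the others must survive. For edits to the readout of their MLP, we determine the answer up to constant factors. It is (i) $\Theta(F\log F)$ for additive rules such as Hebb's, (ii) $\Theta(\sqrt F\log F)$ if the edited MLP must be distributed like a freshly built one, as in exact unlearning, and (iii) $\Theta(\log^2F)$, amortized, if the weights may depend on the edit history. The upper bounds are explicit and keep the Hebbian decoding margin through polynomially many edits. The lower bounds allow arbitrary real weights and unlimited computation. We also show that an edit of at most $\sqrt F/\log^3F$ weights almost never erases a fact: after magnitude pruning and centering, the MLP again prefers the old answer.

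## 1 Introduction

Facts stored in a language model go out of date, and some must be removed. Garcia et al. (2026) give a setting in which this can be studied exactly: a bilinear MLP with random features and a Hebbian readout. Their editing method, MLP Swapping, builds a replacement MLP for the revised facts. The replacement keeps no record of the old facts, but changing one fact rewrites every readout weight.

This expense might seem unavoidable. Every key activates every neuron, so each write disturbs all $F$ facts, and these disturbances accumulate over a long sequence of edits. We show that almost all of the expense can be avoided, and that the saving depends on how much the weights may reveal about their past.

| Editor | Weights changed per edit |
|---|---|
| Additive | $\Theta(F\log F)$ |
| History-independent | $\Theta(\sqrt F\log F)$ |
| Unrestricted | $\Theta(\log^2F)$ |

- **Every fact-storing readout is partly Hebbian (Section 3).** However it was obtained, a readout of this size that stores random facts has cosine bounded below with the Hebbian matrix.
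- **Tight editing costs (Section 4).** We construct an optimal editor in each class and prove matching lower bounds.
- **Cheap edits are detectable (Section 5).** Below roughly $\sqrt F$ changed weights, one fixed test exposes the old answer. Even approximate unlearning therefore has polynomial cost.

## 2 Preliminaries

### 2.1 Model Class

Fix $\eta\in(0,1)$ and $\Gamma>0$, and let $d\to\infty$ with
$$d^{1+\eta}\le F\le d^{3-\eta},\qquad L=\log F,\qquad m=\lceil \Gamma FL/d\rceil,\qquad W=md.$$
Keys $k_1,\dots,k_F$ are uniform on the unit sphere of $\mathbb R^d$. Values $v_1,\dots,v_F$ are uniform on the sphere of radius $\sqrt d$. The matrices $A,G\in\mathbb R^{m\times d}$ have standard Gaussian rows $a_r,g_r$. All of these are independent, and $\omega$ denotes their collection.

The MLP is $x\mapsto B(Ax\odot Gx)$, with *readout* $B\in\mathbb R^{d\times m}$. For a fact set $f:[F]\to[F]$, write
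$$\phi_i=Ak_i\odot Gk_i,\qquad X_{ij}=v_j\phi_i^\top,\qquad H_f=\sum_iX_{i,f(i)}.$$
The *score* of value $j$ on key $i$ is $\langle B,X_{ij}\rangle$. The readout *stores* $f$ if, for every $i$, value $f(i)$ has the strictly largest score. Up to scaling, $H_f$ is the Hebbian readout of Garcia et al.

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_p$ is the entrywise norm, and $\|\cdot\|_0$ counts nonzero entries.

### 2.2 Formalizing Fact Editing

A *stream* consists of a fact set $f_0$ and edits $(i_t,j_t)$ for $t=1,\dots,T$. It is chosen independently of $\omega$ and of the editor's coins. The set $f_t$ is obtained from $f_{t-1}$ by assigning value $j_t$ to key $i_t$.

A stream is *admissible* if no $f_t$ assigns more than $L$ keys to one value. In the *random stream*, $f_0$ and all edits are independent and uniform. A random stream of polynomial length is admissible except with superpolynomially small probability.

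**Definition 2.1 (Editor and cost).** An editor outputs $B_t$ as a randomized function of $\omega$, $f_0$ and the first $t$ edits. It is *correct* if, with probability $1-o(1)$, every $B_t$ stores $f_t$. Its *cost* is
$$\chi=\frac1T\sum_{t=1}^T\mathbb E\|B_t-B_{t-1}\|_0 .$$

**Definition 2.2 (Editor classes).** An editor is *history-independent* if, given $\omega$ and the stream, the law of $B_t$ depends only on $(\omega,f_t)$. It is *additive* if $B_t=\sum_iB^{(i)}(f_t(i))$, where the matrices $B^{(i)}(j)$ depend only on $\omega$ and the coins.

The raw and kernel-whitened Hebbian rules are additive. Retraining the readout from scratch, by any algorithm, is history-independent.

### 2.3 Related Work

The closest work is Garcia et al. (2026), together with Dugan et al. (2025), who also edit by replacing the MLP. Nichani et al. (2024) and Barnfield et al. (2026) study static capacity. ROME and MEMIT (Meng et al., 2022, 2023) edit the readout with low-rank but dense updates. The preprint arXiv:2612.13272 analyzes an additive rule whose state is independent of past revisions, and arXiv:2612.41978 bounds the effect of sparse edits on fixed features. To our knowledge, the best previous cost for arbitrarily ordered, polynomially long streams in our model was the trivial $O(W)$. Holmov et al. (2026) find empirically that masking a small fraction of weights reverses edits.

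Several ideas below have earlier sources:

- History independence is from Naor and Teague (2001). Ginart et al. (2019) use the same distributional requirement for data deletion.
- Counting writes goes back to write-efficient memories (Ahlswede and Zhang, 1989).
- Coarsely quantized Hebbian weights are known to retain capacity (Sompolinsky, 1986).
- Our unrestricted editor uses the dyadic batching of Bentley and Saxe (1980) and unbiased sparsification (Achlioptas and McSherry, 2007). It resembles multi-timescale memory consolidation (Benna and Fusi, 2016).
- Summing over time scales in a lower bound follows Fredman and Saks (1989).

## 3 Fact-Storing Readouts Are Aligned with the Hebbian

Garcia et al. express an MLP as a Hebbian memory for its own outputs, in a whitened kernel. Our lower bounds need a comparison with the specific matrix $H_f$.

> **Key Result: Storage forces Hebbian alignment.**
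>
> **Theorem 3.1.** There is $c=c(\eta,\Gamma)>0$ such that, with probability $1-o(1)$ over $\omega$ and a uniform $f$, every readout $B$ that stores $f$ satisfies
> $$\langle B,H_f\rangle\ge c\,\|B\|\,\|H_f\|.$$
> See Appendix A.2 for the proof.

The entries of $H_f$ are spread out, so no small set of weights can supply this correlation. Most facts must be carried by the many small weights.

## 4 The Cost of Editing

### 4.1 Optimal Editors

> **Key Result: An edit needs only $O(\log^2F)$ writes.**
>
> **Theorem 4.1.** Fix $\nu$, and let $\Gamma$ be a sufficiently large constant. There are polynomial-time editors that are
>
> 1. additive, with cost $O(F\log F)$;
> 2. history-independent, with cost $O(\sqrt F\log F)$;
> 3. unrestricted, with cost $O(\log^2F)$,
>
> on every admissible stream of length at most $F^\nu$. For each, with probability $1-o(1)$,
> $$\big|\langle B_t,X_{ij}\rangle-W\,\mathbf 1[j=f_t(i)]\big|\le W/4\qquad\text{for all }t,i,j.\tag{1}$$
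> See Appendix A.3 for the constructions and proof.

The first editor is the Hebbian rule. The second rounds $H_f$ to a randomly shifted grid of spacing $\sqrt F$. An edit moves a typical entry by $O(1)$, so the rounded entry changes with probability $O(F^{-1/2})$.

The third editor adds sparse corrections to an old Hebbian readout, one for each dyadic batch of recent edits. A batch of $n$ edits fits in about $nL$ weights. There are $\Theta(L)$ batch sizes sharing one cross-talk budget, which suggests a cost of $L^3$. We save another factor $L$ by keeping only unusually large Hebbian entries. The threshold is chosen so that the scores remain exactly unbiased over the Gaussian features.

### 4.2 Matching Lower Bounds

> **Key Result: All three costs are optimal.**
>
> **Theorem 4.2.** Fix any $\Gamma>0$. An editor that is correct on the random stream of length $T\ge d^{1/4}$ has cost
>
> 1. $\Omega(F\log F)$ if it is additive;
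> 2. $\Omega(\sqrt F\log F)$ if it is history-independent;
> 3. $\Omega(\log^2F)$ in all cases.
>
> See Appendix A.4 for the proof.

No assumption is made on the margin, the size of the weights or their precision.

## 5 Cheap Edits Leave Traces

Exact history independence might seem too strict a requirement. Relaxing it cannot change the exponent $1/2$.

Let $\Pi(B)$ be $B$ with its $\lfloor F/L^2\rfloor$ entries of largest magnitude set to zero, breaking ties by position. Let $\bar\phi=\frac1F\sum_i\phi_i$ and $\tilde X_{ij}=v_j(\phi_i-\bar\phi)^\top$.

> **Key Result: Pruning exposes the old answer.**
>
> **Theorem 5.1.** Let $f$ be uniform. Let $B$ be any randomized function of $(\omega,f)$ that stores $f$ with probability $1-o(1)$, and let $(i,j)$ be an independent uniform edit. With probability $1-o(1)$, every $B'$ with $\|B'-B\|_0\le\sqrt F/L^3$ satisfies
> $$\langle\Pi(B'),\tilde X_{i,f(i)}\rangle>\langle\Pi(B'),\tilde X_{ij}\rangle .$$
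> See Appendix A.5 for the proof.

Now consider a readout built afresh for the edited facts. Applying the theorem with the two values exchanged shows that it satisfies the reverse inequality. Thus, given $\omega$ and the edit, the cheaply edited and the rebuilt readouts are at total variation distance $1-o(1)$ on average.

## 6 Discussion

In this model, changing an answer costs polylogarithmically many writes, while removing the evidence of the old answer costs about $\sqrt F$.

Our editors never change $A$ or $G$, and our lower bounds assume that these stay fixed. We count weight changes rather than computation, and the editor may consult the fact table. Lower bounds for editing all three matrices remain open, as do anisotropic embeddings and streams chosen after seeing the weights.

# Appendix A: Theory

## A.1 Conventions

Constants $c,C>0$ may change between lines and may depend on the fixed parameters. The notation $\tilde O$ hides an absolute power of $L$. A bound holds *reliably* if its failure probability can be made smaller than any fixed power of $1/F$ by adjusting constants. Reliable bounds survive polynomial union bounds.

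We use two standard facts.

**(T1)** If $\xi_1,\xi_2,\dots$ are centered and independent, possibly conditionally, and take values in a Euclidean space, then for $q\ge2$,
$$\Big\|\sum\xi_r\Big\|_{L^q}\le C\sqrt q\,\Big(\sum\|\xi_r\|_{L^q}^2\Big)^{1/2}.$$
Unless stated otherwise we take $q\asymp L$, so that Markov's inequality turns an $L^q$ bound into a reliable one.

**(T2)** A $\Lambda$-Lipschitz function of a standard Gaussian vector, or of $(v_1,\dots,v_F)$, is sub-Gaussian about its mean with scale $C\Lambda$.

In particular, reliably, for $i\ne u$ and $j\ne l$,
$$\langle k_i,k_u\rangle=\tilde O(d^{-1/2}),\quad \langle v_j,v_l\rangle=\tilde O(\sqrt d),\quad |a_r|^2,|g_r|^2=(1+o(1))d,$$
$$\|v_j\|_4^4\le Cd,\quad |\phi_i|^2=m+\tilde O(\sqrt m),\quad \|X_{ij}\|_\infty\le CL^{3/2}.$$

The following two lemmas are proved in Appendix A.6.

**Lemma A.1 (Hebbian scores).** Fix $f$ with at most $L$ keys per value. Reliably, for all $i,j$,
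$$\big|\langle H_f,X_{ij}\rangle-W\mathbf 1[j=f(i)]\big|\le C\sqrt{FWL}+o(W),$$
where $C$ does not depend on $\Gamma$.

**Lemma A.2 (Regularity).** Let $f$ be uniform and $n_l=|f^{-1}(l)|$. For each fixed $\delta>0$ there is $\epsilon_\delta>0$ such that the following hold with probability $1-o(1)$.

- **(R1)** $\max_j\langle y,v_j\rangle\ge c\sqrt L\,|y|$ for all $y\in\mathbb R^d$.
- **(R2)** For all $b\in\mathbb R^m$, at most $\delta^2F$ keys satisfy $|\langle b,\phi_i\rangle|<\epsilon_\delta|b|$.
- **(R3)** $\frac1F\sum_jv_jv_j^\top\preceq CI$ and $\frac1F\sum_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top\preceq CI$.
- **(R4)** $\|H_f\|_4^4\le CWF^2$.

Also, $\sum_ln_l^2\le3F$ with probability $1-o(1)$, and $\mathbb E\|H_f\|^4\le C(FW)^2$.

We call $(\omega,f)$ *regular* if (R1)–(R4) hold, with (R2) taken at $\delta=1/2$ and at any other fixed $\delta$ in use.

## A.2 Hebbian Alignment

Let $b_1,\dots,b_d$ be the rows of $B$. Call key $i$ *$\delta$-exposed* for $B$ if the rows with $|\langle b_h,\phi_i\rangle|<\epsilon_\delta|b_h|$ have total squared norm at most $\delta\|B\|^2$. By (R2) and Markov's inequality, all but $\delta F$ keys are $\delta$-exposed. For such a key and any set $\mathcal R$ of rows,
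$$\sum_{h\in\mathcal R}\langle b_h,\phi_i\rangle^2\ge\epsilon_\delta^2\Big(\sum_{h\in\mathcal R}|b_h|^2-\delta\|B\|^2\Big).\tag{2}$$

Write $B_S$ for the restriction of $B$ to a set $S$ of entries.

**Lemma A.3.** There are constants $c_1,c_2>0$ and $\alpha\in(0,1/3)$ such that, if $(\omega,f)$ is regular and $B$ stores $f$, then:

- **(a)** $\langle B,H_f\rangle\ge c_1\sqrt{FW}\,\|B\|$.
- **(b)** $\frac1F\sum_i|B\phi_i|\le C\|B\|$ and $\frac1{F^2}\sum_{i,j}|\langle B,X_{ij}\rangle|\le C\|B\|$.
- **(c)** If $|S|\le2\alpha W$, then $\|(H_f)_S\|\le\frac{c_1}2\sqrt{FW}$ and $\|B_{S^c}\|\ge c_2\|B\|$.

*Proof.* By (R4) and Hölder's inequality,
$$\|(H_f)_S\|\le C(|S|/W)^{1/4}\sqrt{FW}\quad\text{for every }S.\tag{3}$$
Storage and (R1) give
$$\langle B,X_{i,f(i)}\rangle\ge c\sqrt L\,|B\phi_i|.\tag{4}$$
By (2) with $\delta=1/2$, we have $\sum_i|B\phi_i|\ge cF\|B\|$. Summing (4) over $i$ and using $F\sqrt L\asymp\sqrt{FW}$ proves (a).

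By (3), the same sum is at most $C\sqrt{FW}\|B\|$. This gives the first part of (b), and (R3) gives the second.

For small $\alpha$, (3) gives the first part of (c). Then $\langle B_{S^c},H_f\rangle\ge\frac{c_1}2\sqrt{FW}\|B\|$, and Cauchy–Schwarz gives the second. ∎

Part (a) and (3) prove Theorem 3.1.

## A.3 Upper Bounds

Choose $\Gamma$ large enough that the error in Lemma A.1 is at most $W/8$ for every $f_t$. Then $B_t=H_{f_t}$ proves Theorem 4.1(1).

### A.3.1 The History-Independent Editor

For a matrix $U$ of independent uniform entries in $[0,1)$, define entrywise
$$\mathrm{rd}_\Delta(M)=\Delta\lfloor M/\Delta+U\rfloor .$$
Given $M$, the rounding errors are independent, centered and bounded by $\Delta$. The error at entry $w$ has variance at most $\Delta|M_w|$. Moreover $\mathrm{rd}_\Delta(0)=0$, and with a common $U$,
$$\mathbb E_U\|\mathrm{rd}_\Delta(M)-\mathrm{rd}_\Delta(M')\|_0\le\|M-M'\|_1/\Delta.\tag{5}$$

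*Proof of Theorem 4.1(2).* Draw $U$ once and set $B_t=\mathrm{rd}_{\sqrt F}(H_{f_t})$. By Hoeffding's inequality, rounding reliably changes each score by at most $C\sqrt{FL}\,\|X_{ij}\|\le C\sqrt{FWL}$, with $C$ independent of $\Gamma$. This is at most $W/8$ for large $\Gamma$, which gives (1). Since $\mathbb E\|X_{ij}\|_1\le W$, (5) bounds the cost by $2W/\sqrt F$. ∎

### A.3.2 Compressing a Batch of Edits

Let $b$ be a large absolute constant, let $\xi\sim N(0,1)$, and put $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. For $n\le F$, define $p_n$, $\tau_n\ge0$ and $\kappa_n$ by
$$p_n=\min\{1,(nL^b/F)^{\eta/12}\}=\Pr(|\xi|>\tau_n),\qquad \kappa_n=\begin{cases}1&n<L^b,\\1+\tau_n&n\ge L^b.\end{cases}$$
Then $1/p_n\le m^{1/4}$ and $1+\tau_n\asymp\sqrt{1+\log(1/p_n)}$. Summing over powers of two $n\le F$ gives
$$\sum_n\frac1{\kappa_n}\le C\sqrt L,\qquad \sum_n\frac1{\sqrt n\,(1+\tau_n)}\le\frac C{\sqrt L}.\tag{6}$$
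Dropping the subscript $n$, Gaussian integration by parts and Mills' ratio give
$$\mathbb E[\xi\,\mathrm{soft}_\tau(\xi)]=p,\quad \mathbb E|\mathrm{soft}_\tau(\xi)|\le\frac{Cp}{1+\tau},\quad \mathbb E[\xi^2|\mathrm{soft}_\tau(\xi)|]\le Cp(1+\tau).\tag{7}$$

Suppose $n$ edits of an admissible stream take $f$ to $f'$. Put
$$H=H_{f'}-H_f,\qquad R_l=\sum_u\big(\mathbf 1[f'(u)=l]-\mathbf 1[f(u)=l]\big)k_uk_u^\top,\qquad Q_h=\sum_lv_{lh}R_l .$$
Then $H_{hr}=a_r^\top Q_hg_r$. Given everything except $a_r$, this entry is Gaussian with standard deviation $\sigma_{hr}=|Q_hg_r|$. Define the *compressed batch* $M$ by
$$M_{hr}=\frac1p\,\mathrm{soft}_{\tau\sigma_{hr}}(H_{hr}).$$

**Lemma A.4.** We have $\mathbb E\|M\|_1\le CW\sqrt n/(1+\tau)$. Reliably, for all $i,j$,
$$|\langle M-H,X_{ij}\rangle|\le\frac W{L^2},\qquad V:=\sum_{h,r}|M_{hr}|\,v_{jh}^2\phi_{ir}^2\le CW\sqrt n\,\frac{1+\tau}{\kappa^2}.$$

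*Proof.* **Sizes.** Each $R_l$ has at most $2L$ nonzero terms, and together they have at most $2n$. By near-orthogonality of the keys, $S:=\sum_l\|R_l\|^2\le4n$, both reliably and in expectation.

Given the keys, $(\sum_h\|Q_h\|^2)^{1/2}$ is $\sqrt S$-Lipschitz in the values and has mean square $dS$. Hence, reliably and in expectation,
$$\sum_h\|Q_h\|^2\le Cnd.\tag{8}$$
By (T1), applied to the sums over $l$, we have $\|H_{hr}\|_{L^q}=\tilde O(\sqrt n)$ and, reliably,
$$|Q_hk_i|=\tilde O\Big(\big(\textstyle\sum_l|R_lk_i|^2\big)^{1/2}\Big)=\tilde O\big(1+\sqrt{n/d}\big).\tag{9}$$
The last step uses that key $i$ occurs in at most two of the $R_l$.

By (7), $\mathbb E|M_{hr}|\le C\,\mathbb E\sigma_{hr}/(1+\tau)$. With (8) and Cauchy–Schwarz, this proves the $\ell_1$ bound.

**Scores.** If $p=1$ then $M=H$, so assume $n<F/L^b$. Write $\langle M-H,X_{ij}\rangle=\sum_r\zeta_r$, where $\zeta_r=\phi_{ir}\langle v_j,(M-H)e_r\rangle$. Given the embeddings, the $\zeta_r$ are independent.

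They are also centered. Condition further on $g_r$. For each $h$ with $\sigma_{hr}>0$, write
$$H_{hr}=\sigma_{hr}\xi,\qquad \langle a_r,k_i\rangle=\varrho\xi+\sqrt{1-\varrho^2}\,\xi',\qquad \varrho=k_i^\top Q_hg_r/\sigma_{hr},$$
with $\xi,\xi'$ independent standard Gaussians. By (7), both $M_{hr}\langle a_r,k_i\rangle$ and $H_{hr}\langle a_r,k_i\rangle$ have mean $\sigma_{hr}\varrho$.

To bound moments, let $M^0$ be $M$ computed with $v_j$ replaced by zero. It is independent of $v_j$, and its entries have $L^q$ norm $\tilde O(\sqrt n/p)$. So $\|\langle v_j,M^0e_r\rangle\|_{L^q}=\tilde O(\sqrt{dn}/p)$. Since $\mathrm{soft}_\lambda(x)$ is 1-Lipschitz in each of $x$ and $\lambda$,
$$|\langle v_j,(M-M^0)e_r\rangle|\le\frac dp\big(|a_r^\top R_jg_r|+\tau|R_jg_r|\big),$$
whose $L^q$ norm is $\tilde O(d/p)$. The same bounds hold for $H$. By (T1), reliably,
$$\frac1W\Big|\sum_r\zeta_r\Big|=\tilde O\Big(\frac{\sqrt{n/W}+m^{-1/2}}p\Big)=\tilde O\big(L^{-b/3}+m^{-1/4}\big).$$
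This is at most $L^{-2}$ for large $b$.

**The bound on $V$.** Given the embeddings, $V$ is a sum of $m$ independent terms, each of $L^q$ norm $\tilde O(d\sqrt n/p)$. It is therefore reliably within $\tilde O(W\sqrt n\,m^{-1/4})$ of its conditional mean, a negligible error. By (7),
$$\mathbb E_{a_r}\big[|M_{hr}|\langle a_r,k_i\rangle^2\big]\le C\sigma_{hr}\Big(\frac1{1+\tau}+\varrho^2(1+\tau)\Big).$$
Also $\mathbb E_{g_r}[\sigma_{hr}\langle g_r,k_i\rangle^2]\le C\|Q_h\|$, and (8) gives $\sum_h\|Q_h\|v_{jh}^2\le Cd\sqrt n$. The first term in the parentheses thus contributes at most $CW\sqrt n/(1+\tau)$.

For $n<L^b$, bound the second term using $\varrho^2\le1$. For $n\ge L^b$, use $\sigma_{hr}\varrho^2\le|k_i^\top Q_hg_r|$ and (9). The contribution is then $\tilde O(W(1+\sqrt{n/d}))$, which is at most $W\sqrt n/(1+\tau)$ for large $b$. ∎

### A.3.3 The Unrestricted Editor

Let $N$ be the largest power of two at most $F$. At time $t$, let $t_0\le t$ be the last multiple of $N$. Split $(t_0,t]$ into consecutive dyadic blocks $I$ of decreasing lengths, following the binary expansion of $t-t_0$. Let $M_I$ be the compressed batch for block $I$, and output
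$$B_t=H_{f_{t_0}}+\sum_I\mathrm{rd}_{\Delta_{|I|}}(M_I),\qquad \Delta_n=\frac{\varepsilon W}{L^{3/2}}\min\Big\{\frac{\kappa_n}{\sqrt n\,(1+\tau_n)},\frac1L\Big\}.$$
Here $\varepsilon$ is a small constant. Each block is rounded once, with fresh coins.

*Proof of Theorem 4.1(3).* **Correctness.** The uncompressed batches sum to $H_{f_t}-H_{f_{t_0}}$. There are $O(L)$ blocks, so compression changes each score by $O(W/L)$.

Given $\omega$, rounding adds independent centered errors to each score. Each error is at most $\Delta_n\|X_{ij}\|_\infty\le C\varepsilon W/L$. By Lemma A.4 and (6), their total variance is at most
$$\sum_n\Delta_n\cdot CW\sqrt n\,\frac{1+\tau_n}{\kappa_n^2}\le\frac{C\varepsilon W^2}{L^{3/2}}\sum_n\frac1{\kappa_n}\le\frac{C\varepsilon W^2}L .$$
Bernstein's inequality reliably bounds their sum by $C\sqrt\varepsilon\,W$. For small $\varepsilon$, this gives (1).

**Cost.** Resets at multiples of $N$ cost $W/N=O(L)$ per edit. At most $T/n$ blocks of length $n$ are used, and each is added once and removed at most once. By (5), Lemma A.4 and (6), the remaining cost is at most
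$$\sum_n\frac{CW}{\Delta_n\sqrt n\,(1+\tau_n)}\le C\sum_n\Big(\frac{L^{3/2}}{\kappa_n}+\frac{L^{5/2}}{\sqrt n\,(1+\tau_n)}\Big)=O(L^2).\qquad∎$$

## A.4 Lower Bounds

### A.4.1 Additive Editors

*Proof of Theorem 4.2(1).* Write $B(f)$ for the readout on $f$. Draw independent uniform $f,f'$ and set
$$D_i=B^{(i)}(f(i))-B^{(i)}(f'(i)),\qquad Y_i=X_{i,f(i)}-X_{i,f'(i)},$$
$$B_*=\tfrac12\big(B(f)+B(f')\big),\qquad R^2=\|B_*\|^2+\tfrac14\sum_i\|D_i\|^2 .$$
Then $B(f)=B_*+\frac12\sum_iD_i$ and $\chi=\frac1F\sum_i\mathbb E\|D_i\|_0$. Exchanging $f(i)$ with $f'(i)$ preserves the joint law, $B_*$ and $R$, and negates $D_i$ and $Y_i$.

Let $\hat B=B(f)/R$, taken to be zero if $R=0$. That event has probability $o(1)$, because the zero readout stores nothing. Averaging over exchanges gives $\mathbb E\|\hat B\|^2=1-o(1)$ and $\mathbb E\|\hat B\|^4\le3$. Hölder's inequality then gives $\mathbb E\|\hat B\|\ge1/2$.

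Consider $\Xi=\langle\hat B,H_f-H_{f'}\rangle$. Since $f'$ is independent of $(\omega,B(f))$, Lemma A.3(b) and Markov's inequality give
$$|\langle B(f),H_{f'}\rangle|\le FL^{1/4}\|B(f)\|$$
with probability $1-o(1)$. By Lemma A.3(a), $\Xi\ge\frac{c_1}2\sqrt{FW}\|\hat B\|$ with probability $1-o(1)$. The fourth-moment bounds give $\mathbb E\Xi^2\le CFW$, so the exceptional event is negligible and $\mathbb E\Xi\ge c\sqrt{FW}$.

On the other hand, averaging over exchanges removes all cross terms. Thus
$$\mathbb E\Xi=\mathbb E\sum_i\frac{\langle D_i,Y_i\rangle}{2R}\le\Big(\sum_i\mathbb E\|(Y_i)_{\mathrm{supp}D_i}\|^2\Big)^{1/2}\le\Big(\sum_i\sqrt{\mathbb E\|D_i\|_0\;\mathbb E\|Y_i\|_4^4}\Big)^{1/2}.$$
Since $\mathbb E\|Y_i\|_4^4\le CW$, the right side is at most $C(F\sqrt{\chi W})^{1/2}$. Hence $\chi\ge cW$. ∎

### A.4.2 History-Independent Editors

*Proof of Theorem 4.2(2).* **A bounded surrogate.** Let $q_k(B)$ be the $k$th largest entry magnitude of $B$, and let $s=\lfloor\alpha W\rfloor$. Define
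$$\Psi(B)=\frac1s\sum_{k=s+1}^{2s}\mathrm{clip}\big(B/q_k(B)\big).$$
Here clip truncates entries to $[-1,1]$, with $\mathrm{clip}(x/0)=\mathrm{sign}(x)$. We claim that
$$\|\Psi(B')-\Psi(B)\|_1\le C\|B'-B\|_0.\tag{10}$$
Let $e=\|B'-B\|_0$. If $e>s$, the claim is trivial. Otherwise $q_{k+e}(B)\le q_k(B')\le q_{k-e}(B)$. For an unchanged entry $x$, the sequence $|\mathrm{clip}(x/q_k(B))|$ is monotone in $k$ and lies in $[0,1]$, so its average moves by at most $e/s$. The total change is at most $2e+We/s$, which proves (10).

**The surrogate is aligned.** Suppose $(\omega,f)$ is regular and $B$ stores $f$, and let $s<k\le2s$. Lemma A.3(c) gives $q_k>0$. The matrix $B-q_k\,\mathrm{clip}(B/q_k)$ has fewer than $k$ nonzero entries and norm at most $\|B\|$. Since $q_k\le\|B\|/\sqrt s$, Lemma A.3(a,c) gives
$$\langle\mathrm{clip}(B/q_k),H_f\rangle\ge\tfrac{c_1}2\sqrt{FWs}.$$

Fix one step of the random stream. Its edit $(i,j)$ takes $(f,B)$ to $(f',B')$. Using $\|\Psi\|\le\sqrt W$ and $\mathbb E\|H_f\|^2\le CFW$ on the exceptional event, we obtain
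$$\mathbb E\langle\Psi(B),H_f\rangle\ge c_3W\sqrt F.$$

**Truncation.** Let $\bar X_u=\frac1F\sum_lX_{ul}$. Split $X_{ul}$ into its entries of magnitude at most $K$ and the rest, and center each part over $l$. This gives $X_{ul}=\bar X_u+Y_{ul}+Y'_{ul}$ with $\|Y_{ul}\|_\infty\le2K$. The labels $f(u)$ are independent and the entries have bounded fourth moments, so
$$\mathbb E\Big\|\sum_uY'_{u,f(u)}\Big\|^2\le\frac{CFW}{K^2}.$$
A direct computation gives $\mathbb E\|\sum_u\bar X_u\|^2\le W(1+F/d)=o(FW)$. Choose $K$ to be a large constant. Since $i$ is uniform,
$$\mathbb E\langle\Psi(B),Y_{i,f(i)}\rangle\ge\frac{c_3W}{2\sqrt F}.$$

**One edit.** By history independence, $(\omega,f',i,B')$ has the same law as $(\omega,f,i,B)$. Since $f'(i)=j$, the left side above equals $\mathbb E\langle\Psi(B'),Y_{ij}\rangle$. In contrast, $\mathbb E\langle\Psi(B),Y_{ij}\rangle=0$, because $j$ is independent of $(\omega,B,i)$. By (10),
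$$\frac{c_3W}{2\sqrt F}\le\mathbb E\langle\Psi(B')-\Psi(B),Y_{ij}\rangle\le CK\,\mathbb E\|B'-B\|_0 .\qquad∎$$

### A.4.3 Unrestricted Editors

*Proof of Theorem 4.2(3).* Assume $\chi\le L^2$, and put $T_0=\lfloor d^{1/4}\rfloor$. Some window of $T_0$ consecutive edits has expected total cost at most $2\chi T_0$. Renumber its times as $0,\dots,T_0$, and note that $f_0$ is uniform. Write $X_t=X_{i_tj_t}$ and $R=\|B_0\|$, and let $N$ be the number of weight changes in the window.

With probability at least $0.9$, we have $N\le20\chi T_0$. With probability $1-o(1)$, the edited keys are distinct, the new values are distinct, and every $B_t$ stores $f_t$. All pairs $(\omega,f_t)$ are also regular, after doubling the constant in (R4), because $\|H_{f_t}-H_{f_0}\|_\infty=\tilde O(T_0)=o(\sqrt F)$. On these events, Lemma A.3(c) gives
$$c_2R\le\|B_t\|\le R/c_2\quad\text{for all }t.$$

**New facts need large scores.** The rows that ever change contain at most $Nm=o(W)$ entries. The other rows therefore have total squared norm at least $c_2^2R^2$.

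Take $\delta=\min\{c_2^2/2,1/100\}$. If $i_u$ is $\delta$-exposed for $B_0$, then (2), applied to the unchanged rows, and (4) give
$$\langle B_t,X_u\rangle\ge c\sqrt L\,R\quad\text{for all }t\ge u.$$
For the other edits, this score is nonnegative by (4). With probability at least $0.9-o(1)$, at most $T_0/10$ edited keys are not exposed.

Let $n$ range over the $J\asymp L$ powers of two in $[\sqrt{T_0},T_0/4]$. Define
$$P_{t,n}=\sum_{u=t+1}^{t+n}X_u,\qquad \Sigma=\sum_n\frac1n\sum_{t=0}^{T_0-n}\langle B_{t+n}-B_t,P_{t,n}\rangle .$$
For each $n$, at least half of the edits occur in exactly $n$ of the sums $P_{t,n}$. So the terms with $B_{t+n}$ contribute at least $c\sqrt L\,RT_0J$.

Edits after time $t$ are independent of $(\omega,f_t,B_t)$. Apply Lemma A.3(b) to $B_t/\|B_t\|$, restricted to the event that $(\omega,f_t)$ is regular and $B_t$ stores $f_t$. By Markov's inequality, outside an event of probability $0.1$, the terms with $B_t$ contribute $O(RT_0J)$. Hence
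$$\Sigma\ge c\sqrt L\,RT_0J.\tag{11}$$

**Each write serves essentially one time scale.** Given the stream and the features, entry $(h,r)$ of $P_{t,n}$ is sub-Gaussian with variance proxy $C\sum_u\phi_{i_ur}^2$. By (T1), applied given $a_r$ and $g_r$, this proxy is reliably $O(n)$. Thus $\|P_{t,n}\|_\infty\le C\sqrt{nL}$, and
$$\Sigma\le C\sqrt L\sum_nn^{-1/2}\sum_t\|B_{t+n}-B_t\|_1 .$$

Split the trajectory of each weight that changes into maximal constant runs. There are at most $2N$ runs. A run of value $\beta$ and length $\ell$ contributes at most $2|\beta|\min(\ell,n)$ to the inner sum. Over powers of two, $\sum_nn^{-1/2}\min(\ell,n)\le C\sqrt\ell$. By Cauchy–Schwarz,
$$\Sigma\le C\sqrt L\sum_{\rm runs}|\beta|\sqrt\ell\le C\sqrt{LN}\Big(\sum_t\|B_t\|^2\Big)^{1/2}\le CR\sqrt{LNT_0}.$$

All the events above occur together with positive probability. Comparing with (11) gives $20\chi T_0\ge N\ge cT_0J^2$. ∎

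## A.5 Pruning

*Proof of Theorem 5.1.* Work on the event of regularity and storage, and scale so that $\|B\|=1$. Put $s=\lfloor F/L^2\rfloor$. Write $O_P(1)$ for a quantity bounded in probability.

**The old score is large.** For every fixed $\delta$, key $i$ is $\delta$-exposed with probability at least $1-\delta-o(1)$. By (2) and (4), $\langle B,X_{i,f(i)}\rangle\to\infty$ in probability.

Lemma A.3(b) gives $|B\bar\phi|\le C$. By (R3), Cauchy–Schwarz and $\sum_ln_l^2\le3F$, the average of $|\langle B\bar\phi,v_{f(i)}\rangle|$ over $i$ is $O(1)$. So $\langle B,\tilde X_{i,f(i)}\rangle\to\infty$ in probability as well.

**The new score is small.** By (R3), every $Z$ with $\|Z\|\le1$ satisfies
$$\frac1{F^2}\sum_{u,l}\langle Z,\tilde X_{ul}\rangle^2\le C.\tag{12}$$
Hence $\langle\Pi(B),\tilde X_{ij}\rangle=O_P(1)$.

**Pruning removes little of the old score.** Fix $\omega$, and consider the sets $\{(u,l):\langle Z,\tilde X_{ul}\rangle>x\}$ with $\|Z\|_0\le s$ and $x\in\mathbb R$. By the Sauer–Shelah lemma for halfspaces, there are at most $\binom Ws(F^2+1)^{s+1}=e^{O(F/L)}$ of them.

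The pairs $(u,f(u))$ are independent, and their average law is uniform on $[F]^2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, their frequency in every such set is within $o(1)$ of its uniform measure.

Taking $Z=B-\Pi(B)$ and using (12), at most a $C/x^2+o(1)$ fraction of keys have $\langle Z,\tilde X_{u,f(u)}\rangle>x$, for each $x>0$. Therefore
$$\langle\Pi(B),\tilde X_{i,f(i)}-\tilde X_{ij}\rangle\to\infty\quad\text{in probability}.$$

**A cheap edit cannot close the gap.** Let $e=\|B'-B\|_0\le\sqrt F/L^3$. Changing one entry of a matrix changes its pruned version in at most two entries. So $\Pi(B)$ and $\Pi(B')$ differ in at most $2e$ entries. Every entry of either has magnitude at most $q_{s-e}(B)\le(s-e)^{-1/2}$. Each centered score thus moves by at most $CeL^{3/2}/\sqrt s=o(1)$. ∎

## A.6 Auxiliary Results

*Proof of Lemma A.1.* Fix $i,j$. Put $K_u=\langle\phi_u,\phi_i\rangle$ and $y_l=\sum_{u\ne i,\,f(u)=l}K_u$. Then
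$$\langle H_f,X_{ij}\rangle=K_i\langle v_{f(i)},v_j\rangle+d\,y_j+\sum_{l\ne j}y_l\langle v_l,v_j\rangle .$$
By (T1), reliably $K_u=m\langle k_u,k_i\rangle^2+\tilde O(\sqrt m)$. Since $m=\tilde O(d^{2-\eta})$, every $y_l$ is $\tilde O(\sqrt m)$. The first two terms therefore sum to $W\mathbf 1[j=f(i)]+o(W)$.

Given $v_j$ and the features, the last term is sub-Gaussian with variance proxy $Cd\sum_ly_l^2$. It suffices to prove that reliably $\sum_ly_l^2\le CFm$.

Write $K_u=k_u^\top Pk_u$, where $P=A^\top DG$ and $D=\mathrm{diag}(\phi_i)$. By (T1), $\operatorname{tr}P=m+\tilde O(\sqrt{md})$. Next,
$$|Pk_i|\le\|A\|_{\rm op}|DGk_i|=\tilde O(m+\sqrt{md})=o(d\sqrt m).$$
Given $k_i$, the matrix $G(I-k_ik_i^\top)$ is independent of $(A,D)$. By (T2),
$$\|P(I-k_ik_i^\top)\|\le2\sqrt d\,\|A^\top D\|\le Cd\sqrt m.$$
Hence $\|P\|^2\le Cd^2m$.

Given $(k_i,A,G)$, the $K_u$ with $u\ne i$ are independent. They have mean $\mu=\operatorname{tr}P/d$ and variance at most $2\|P\|^2/d^2\le Cm$. Thus
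$$\sum_l\mathbb E[y_l^2\mid k_i,A,G]\le CFm+FL\mu^2\le CFm.$$
The $y_l^2$ are conditionally independent and reliably $\tilde O(m)$. Truncation and Hoeffding's inequality bound their sum by $CFm+\tilde O(m\sqrt F)$. The constant $\Gamma$ enters only the lower-order terms. ∎

*Proof of Lemma A.2.* **(R1).** For a unit vector $y$, the density of a spherical coordinate gives
$$\Pr\big(\langle y,v_j\rangle\ge\sqrt{\eta\log d}\big)\ge d^{-\eta/2-o(1)}.$$
So all $F$ values miss this level with probability at most $\exp(-d^{1+\eta/2-o(1)})$. Take a union bound over a $d^{-1/2}$-net of size at most $(3\sqrt d)^d$. Passing from the net to the sphere loses at most $1$.

**Feature covariance.** Let $S_r$ be the traceless symmetric part of $a_rg_r^\top$. For a fresh uniform key $k$,
$$\operatorname{Var}_k\langle b,Ak\odot Gk\rangle=\frac2{d(d+2)}\Big\|\sum_rb_rS_r\Big\|^2 .$$
Reliably, $\|S_r\|^2=(1+o(1))d^2/2$ and $\langle S_r,S_{r'}\rangle=\tilde O(d)$ for $r\ne r'$. The unit vectors $u_r=S_r/\|S_r\|$ have a law invariant under orthogonal conjugation. This action is irreducible on traceless symmetric matrices, so their second-moment operator is scalar.

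We use Theorem 5.62 of Vershynin (2012). If $u_1,\dots,u_m$ are independent unit vectors in $\mathbb R^N$, with $N\ge m$ and $\mathbb Eu_ru_r^\top=I/N$, then their Gram matrix satisfies
$$\mathbb E\|\mathrm{Gram}-I\|_{\rm op}\le C\Big(\log m\cdot\mathbb E\max_r\sum_{r'\ne r}\langle u_r,u_{r'}\rangle^2\Big)^{1/2}.$$
Here the right side is $\tilde O(\sqrt m/d)=o(1)$. So, with probability $1-o(1)$ over $A$ and $G$, the feature covariance lies between $I/2$ and $2I$.

**(R2).** Fix such $A,G$. The Carbery–Wright inequality states that a quadratic polynomial $P$ of a standard Gaussian vector $z$ satisfies $\Pr(|P(z)|\le x\|P\|_{L^2})\le C\sqrt x$. Apply it to $P(z)=\langle b,Az\odot Gz\rangle$, for which $\|P\|_{L^2}\ge d|b|/\sqrt2$. Writing $k_i=z/|z|$ gives
$$\Pr\big(|\langle b,\phi_i\rangle|<\epsilon|b|\big)\le C\sqrt\epsilon+o(1).$$
Slabs in $\mathbb R^m$ have VC dimension $O(m)=o(F)$. The VC inequality transfers this bound to empirical frequencies, uniformly in $b$. Choose $\epsilon_\delta$ with $C\sqrt{\epsilon_\delta}<\delta^2$.

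**(R3).** The empirical feature covariance is dominated by the empirical second moment about the population mean. Given $A,G$, the population-centered features are independent with covariance at most $2I$. Their squared norms are reliably $\tilde O(m)=o(F/L)$. Truncation and the matrix Chernoff bound prove the second claim. The same argument applies to the values, whose squared norms are $d=o(F/L)$.

**(R4) and moments.** Each $n_l$ is Binomial$(F,1/F)$, and $\sum_ln_l^2$ has mean $2F-1$ and variance $O(F)$. With probability $1-o(1)$, we therefore have $\sum_ln_l^2\le3F$ and $\max_ln_l\le L$.

Write $(H_f)_{hr}=\sum_lv_{lh}Z_{lr}$, where $Z_{lr}=\sum_{f(u)=l}\phi_{ur}$. Condition on such an $f$, and on $a_r,g_r$ of squared norm at most $2d$. The $Z_{lr}$ are then independent over $l$, with $\|Z_{lr}\|_{L^q}\le Cqn_l$ for all $q\ge2$. By (T1), reliably $\sum_lZ_{lr}^2\le CF$ for all $r$.

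Given $Z$, the function $\|H_f\|_4$ of the values has mean at most $C(dmF^2)^{1/4}$ and Lipschitz constant at most $C(mF^2)^{1/4}$. Now (T2) gives (R4).

Finally, $\|Z_{lr}\|_{L^4}\le C$ unconditionally. By (T1) with $q=4$, we have $\mathbb E(H_f)_{hr}^4\le CF^2$, and hence $\mathbb E\|H_f\|^4\le C(FW)^2$. ∎
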